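# Locally Trained Domain-aware Ensembles Have Worst-Case Sample Complexity exp Θ(√(K log K)) under the Optimal DaFKD Generator

Claude

*Autonomous unpublished manuscript*

## Abstract

Domain-aware federated distillation (DaFKD) weights the prediction of each of $K$ clients by a discriminator trained against a shared generator. Its generalization bound, like the sharper bound of its successor FedGO, assumes exact discriminators. We ask what can be guaranteed when the discriminators have to be learned. We consider realizable binary classification with a finite class $\mathcal H$, and let each client compute an arbitrary classifier and an arbitrary score from its own sample and an exact description of the generator. When the generator is the population optimum of the DaFKD objective, the worst-case number of samples per client needed for any fixed error $\varepsilon\le 1/7$ is $2^{\Theta(\sqrt{K\log K})}\log|\mathcal H|$. Exact discriminators need only $O(\log|\mathcal H|)$ samples. For generators that cover the data with density ratio at most $C$, the factor multiplying $\log|\mathcal H|$ is $2^{\Theta(\sqrt{\log C\,\log(K/\varepsilon)})}$, provided that $\varepsilon\le1/27$ and $C$ exceeds a fixed power of $K/\varepsilon$. The lower bounds concern one aggregation step, and the upper bounds are information-theoretic.

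## 1. Introduction

Federated distillation trains a global model on the combined predictions of local models [4]. With heterogeneous data, a local model may be reliable only on its own domain. DaFKD, proposed by Wang *et al.* [1], therefore gives each client a domain discriminator, trains one generator against all the discriminators, and uses their outputs as ensemble weights.

The analysis in [1] has two parts. Its Theorem 1 states that the optimal generator is the mixture of the client distributions. Its Theorem 2 bounds the risk of the ensemble, for $m$ samples per client, by
$$
(K+1)\,\mathcal L_{\hat p}(h_{\hat p})+(K+1)\sqrt{\frac{\sigma^2\ln(2K/\delta)}{2m}},\tag{1}
$$
where $\mathcal L_{\hat p}(h_{\hat p})$ is the best training loss on the pooled data. No heterogeneity term appears. Jang *et al.* [2] later removed the factor $K+1$ by weighting with the odds of the discriminators, for any generator whose support contains the data.

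Both bounds train the classifiers on samples but take the discriminators at their population optimum. A client has only its $m$ samples for both tasks. This need not be fatal, because a score that resolves disagreements between classifiers could be much easier to learn than a density ratio.

We show that the difficulty depends on how well the generator covers the data. The optimum of the DaFKD objective is the Jensen–Shannon centroid of the client distributions. Contrary to [1, Theorem 1], it is in general not the mixture, and it can underweight a client by a factor exponential in $K$. For realizable binary classification with finite classes, our contributions are:

- **A lower bound for every locally trained ensemble.** For large $K$ there is a class with $\log|\mathcal H|\le K^3$ on which the worst-case error exceeds $1/7$ until each client has $2^{\Omega(\sqrt{K\log K})}$ samples. This holds although every client knows the optimal DaFKD generator exactly. Hence no bound of the form $\mathrm{poly}(K,\log|\mathcal H|)/m^a$, with $a>0$ fixed, holds for these ensembles.
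- **An upper bound that matches up to a constant in the exponent.** We construct discriminators whose sample complexity, for fixed $K$ and $\varepsilon$, is subpolynomial in the density ratio $C$ between data and generator. The best general guarantee we can derive from earlier work is linear in $C$.
- **Explicit constants.** For the DaFKD generator, the two exponents differ by a factor $\sqrt2+o(1)$ when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(K)$.

## 2. Related Work

**Weighted Ensembles.** Mansour *et al.* [5] showed that weighting source predictors by source densities gives guarantees on mixtures. Cortes *et al.* [6] estimate such weights from pooled unlabeled data, with bounds that depend on how well a parametric model fits the true domain probabilities. FedAUX [3], DaFKD [1] and FedGO [2] train the weights locally against a common reference distribution. We study all weights that can be computed in this way, with no parametric assumption.

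**Federated Generators.** It is known that the Jensen–Shannon centroid differs from the mixture, and Nielsen [8] gives an iterative method for computing it. Zhang *et al.* [7] observed that averaging the feedback of local discriminators favors patterns common to the clients. They proposed UA-GAN, whose optimum is the mixture. We quantify what this difference costs the ensemble.

**Selective and Distributed Learning.** Goldwasser *et al.* [9] use unlabeled test data to decide where a classifier should abstain. The trimming step of our algorithm is their Rejectron. Goldberg [10] introduced a model in which each class is given to a separate learner and the resulting scores are compared. Our two-client hard instances have this form. Daumé *et al.* [11] give examples where voting among local classifiers fails, and Kane *et al.* [12] prove communication lower bounds for distributed classification. Our lower bound allows scores of unlimited precision. It uses the standard Fourier calculation for low-rank perturbations of a matrix, familiar from the shortcode graph [13]. To our knowledge, neither of our bounds in terms of generator coverage appears in the literature.

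## 3. Methodology

We define the model, identify the optimal generator, and describe the hard instances and the algorithm. Throughout, $\log$ has base two.

### 3.1. Problem Formulation

An *instance* consists of a finite set $\mathcal X$, a class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ with $|\mathcal H|\ge2$, a target $c\in\mathcal H$, client distributions $p_1,\dots,p_K$, and a generator distribution $q$. Write $p=\frac1K\sum_kp_k$. Each client $k$ independently draws a sample $S_k$ of $m$ i.i.d. points from $p_k$, labeled by $c$. Its empirical distribution is $\hat p_k$.

A *local rule* specifies how each client $k$ computes a predictor $h_k:\mathcal X\to\mathbb R$ and a score $f_k:\mathcal X\to[0,\infty)$. The client may use $S_k$, a shared random seed, and full knowledge of $\mathcal X,\mathcal H,q$ and the numerical parameters. The ensemble predicts
$$
\operatorname{sign}\sum_{k=1}^K f_k(x)h_k(x),\tag{2}
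$$
with ties broken by a fair coin. Its *error* is the probability of disagreeing with $c(x)$ for $x\sim p$. Normalizing the scores does not change (2), so the model covers weighted averages of class probabilities and of logits.

The *overhead* of a family of instances is the infimum of all $\lambda$ for which some local rule has expected error at most $\varepsilon$ on every instance of the family whenever $m\ge\lambda\log|\mathcal H|$. We write $M(K,C,\varepsilon)$ for the overhead of the instances with $p\le Cq$ pointwise.

**Discussion.** As in [1, Theorem 2], the object of study is an ensemble of locally trained models. The model does not cover later rounds, in which a distilled classifier carries information between clients. Exact knowledge of $q$ is at least as strong as any number of pseudo samples.

### 3.2. The Optimal Generator

With optimal discriminators, the adversarial objective of [1] asks the generator to minimize $\sum_k\mathrm{JSD}(p_k\|q)$.

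**Lemma 1.** *The minimizer $q^*$ is unique. It is characterized by having the same support as $p$ and making*
$$
\prod_{k=1}^K\Big(1+\frac{p_k(x)}{q^*(x)}\Big)\tag{3}
$$
*constant on that support. Moreover, $p\le(2^K/K)\,q^*$.*

The proof is in Appendix A. We write $M^*(K,\varepsilon)$ for the overhead of the instances with $q=q^*$. By the lemma, $M^*(K,\varepsilon)\le M(K,2^K,\varepsilon)$.

### 3.3. Nested Domains

Fix integers $s\ge2$, $b\ge2$ and $1\le J\le\min(b,K/2)$, and put
$$
N=b^{s-1},\qquad w=\lceil\log(sb^{s+1})\rceil+21,\qquad Q=2^w,\qquad n=(s+1)w.\tag{4}
$$
Let $\mathcal X=\mathbb F_2^n\cup\{\circ\}$. In this construction, a *map* is an affine map $\mathbb F_2^n\to\mathbb F_2^w$. A hypothesis is given by a sign $\sigma$ and maps $a_1,\dots,a_J$. It labels $x\in\mathbb F_2^n$ by $\sigma$ if some $a_i(x)=0$ and by $-\sigma$ otherwise, and it labels $\circ$ by $+1$. Thus
$$
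\log|\mathcal H|\le1+Jw(n+1).\tag{5}
$$

A *tree* is a complete $b$-ary tree with $s$ levels and a map at each node. It has $N$ leaves and fewer than $2N$ nodes. The *cell* of a leaf is the common zero set of the $s$ maps on its path from the root. Each leaf independently receives a uniform *point* of its cell, or the point $0$ if the cell is empty.

There are $2J$ *active* clients. Clients $1,\dots,J$ hold label $+1$, and clients $J+1,\dots,2J$ hold label $-1$. Draw a uniform sign $\sigma$. Call the group with label $\sigma$ *upper* and the other group *lower*.

- The $j$-th lower client receives a tree of independent uniform maps.
- The $i$-th upper client receives a tree with a fresh uniform root map $a_i$. For $j\le J$, the $j$-th subtree of the root carries the maps of the $j$-th lower tree, with the last level deleted. The other subtrees carry fresh uniform maps.

An active client samples the point of a uniform leaf of its tree. The target is the hypothesis given by $(\sigma,a_1,\dots,a_J)$. The remaining $K-2J$ *background* clients put all or almost all of their mass on $\circ$. Appendix B specifies them and discards a small set of degenerate draws.

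**Discussion.** A point in the $j$-th subtree of an upper client also satisfies the equations along a path of the $j$-th lower tree, down to a depth that a small sample cannot resolve. Two clients with opposite labels therefore both regard it as their own. They might still coordinate their scores through the equations they share. This fails because the upper client sees those equations only on a random affine subspace.

### 3.4. Priority Discriminator

Our algorithm gives each input a priority level. At level $j$, a client claims the regions of its own data on which another client could be wrong at level $j-1$. It then trims its claim so that its own mistakes have much smaller generator mass.

The parameters are integers $b,R\ge2$, chosen separately from those of Section 3.3. Let $\mathcal D=\{\{h\ne h'\}:h,h'\in\mathcal H\}$, $\mu_j=b^{-j(j-1)/2}$ and $\mathcal F_0=\{\mathcal X\}$. For $j\ge1$, define
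$$
\begin{aligned}
\mathcal G_j&=\{(F_1\cup\dots\cup F_b)\setminus(D_1\cup\dots\cup D_{b^j}):F_i\in\mathcal F_{j-1},\ D_i\in\mathcal D\},\\
\mathcal F_j&=\{G\cap D:G\in\mathcal G_j,\ D\in\mathcal D,\ q(G\cap D)\le\mu_j\}.
\end{aligned}\tag{6}
$$
Repetitions are allowed. These families are nonempty and do not depend on any sample.

**Algorithm 1: Priority discriminator of client $k$.**

1. Let $V_k$ be the set of hypotheses consistent with $S_k$. Choose any $h_k\in V_k$, and set $U=\emptyset$.
2. For $j=R,R-1,\dots,1$:
   - *Cover.* Repeat $b$ times: choose $F\in\mathcal F_{j-1}$ maximizing $\hat p_k(F\setminus U)$, and add $F$ to $U$. Let $A_{k,j}$ be the union of these $b$ sets.
   - *Trim.* Set $G_{k,j}=A_{k,j}$. Repeat $b^j$ times: choose $h\in V_k$ maximizing $q(G_{k,j}\cap\{h\ne h_k\})$, and remove $\{h\ne h_k\}$ from $G_{k,j}$.
3. Let $\ell_k(x)$ be the largest $j$ with $x\in G_{k,j}$, or $0$ if there is none. Output $h_k$ and $f_k=b^{\ell_k-R}$.

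**Discussion.** The scores lie in $(0,1]$ and the classifiers are arbitrary empirical risk minimizers, so the weighting formula of [1] applies unchanged. The algorithm uses exact values of $q$ and is not computationally efficient.

### 3.5. Theoretical Analysis

We first state the two finite-sample bounds.

**Theorem 1.** *Take $\mathcal X,\mathcal H$ and the parameters of Section 3.3, and let $m\le b^{s-1}/8$.*

*(a) Every local rule has expected error greater than $J^2/(3Kb)$ on some instance in which $q$ is uniform, and hence $p\le2^{n+1}q$.*

*(b) If $K\ge2J+n+\log K+4$, every local rule has expected error greater than $J^2/(3Kb)$ on some instance with $q=q^*$.*

The proof is in Appendix B.

**Theorem 2.** *Let $C\ge1$ and $0<\varepsilon<1$. Put $b=\lceil4K/\varepsilon\rceil$ and $R=\lceil\sqrt{2\log C/\log b}\,\rceil+2$. On every instance with $p\le Cq$, Algorithm 1 has expected error at most $\varepsilon$ whenever $m\ge32Rb^{R+1}\log|\mathcal H|$. In particular,*
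$$
M(K,C,\varepsilon)\le32R\,b^4\,2^{\sqrt{2\log C\log b}}.\tag{7}
$$

The proof is in Appendix C. Choosing the parameters, as in Appendix D, gives our main result.

**Theorem 3.** *Write $\beta=\log(K/\varepsilon)$.*

*(a) Let $K\to\infty$, with $0<\varepsilon=\varepsilon(K)\le1/7$ and $\beta=o(K)$. Then*
$$
\big(\sqrt{1-6\varepsilon}-o(1)\big)\sqrt{K\beta}\ \le\ \log M^*(K,\varepsilon)\ \le\ \big(\sqrt2+o(1)\big)\sqrt{K\beta}.
$$

*(b) There is an absolute constant $A$ such that, for $K\ge2$, $0<\varepsilon\le1/27$ and $\log C\ge A\beta$,*
$$
\log M(K,C,\varepsilon)=\Theta\big(\sqrt{\beta\log C}\big),
$$
*with absolute implied constants.*

We compare these rates with three baselines.

*Exact discriminators.* With weights $p_k/\sum_ip_i$, the error of a vote among $\pm1$ classifiers is at most twice their average local error, by the argument of [2, 5]. Consistent classifiers therefore need $O(\log|\mathcal H|/\varepsilon)$ samples. In our hard instances, any two client distributions are equal or have disjoint supports, so exact DaFKD discriminators produce precisely these weights. The loss in Theorem 1 is caused by having to learn the weights.

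*Selective classifiers.* Rejectron [9] achieves error $\eta$ under $q$ while abstaining on a $\tilde O(\log|\mathcal H|/(m\eta))$ fraction of $p_k$. Using its selector as the score gives ensemble error at most $KC\eta$ plus this fraction. The resulting sample bound is $\tilde O(KC\log|\mathcal H|/\varepsilon^2)$. For the DaFKD generator it is exponential in $K$, whereas (7) is subexponential at fixed $\varepsilon$.

*The mixture as generator.* If $q=p$, Theorem 2 with $C=1$ gives overhead polynomial in $K/\varepsilon$. The difference between the centroid and the mixture thus has a superpolynomial cost. An objective whose optimum is the mixture, such as that of [7], avoids this cost at its optimum.

## 4. Conclusion

We determined the worst-case sample complexity of locally trained domain-aware ensembles, up to a constant in the exponent, in the ranges of Theorem 3. Under the optimal DaFKD generator and at fixed error at most $1/7$, it is superpolynomial and subexponential in the number of clients. These asymptotic results do not contradict the experiments in [1, 2]. The exact constant in the exponent and the effect of further communication rounds remain open.

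## A. Proof of Lemma 1

Up to a positive factor and an additive constant, the objective is $\sum_x\phi_x(q(x))$, where
$$
\phi_x(t)=\sum_k\big[t\ln t-(t+p_k(x))\ln(t+p_k(x))\big],\qquad
\phi_x'(t)=-\sum_k\ln\Big(1+\frac{p_k(x)}t\Big).
$$
If $p(x)=0$, then $\phi_x=0$. Otherwise $\phi_x$ is strictly convex and strictly decreasing, with slope $-\infty$ at zero. The minimizer therefore has the same support as $p$ and is unique. It is characterized by equality of the derivatives on this support, which says that (3) equals a constant $\Lambda$.

By Jensen's inequality,
$$
\ln\Lambda=\sum_k\mathbb E_{q^*}\ln(1+p_k/q^*)\le K\ln2.
$$
Expanding the product gives $Kp(x)/q^*(x)\le\Lambda\le2^K$. ∎

## B. Proof of Theorem 1

### B.1. Decorrelation

**Lemma 2.** *Let $T$ and $B$ be independent uniform matrices over $\mathbb F_2$ with $n$ columns, where $B$ has $w-1$ rows. Let $Y$ be a real random variable whose conditional law given $(B,T)$ is unchanged when $T$ is replaced by $T+EB$, for any matrix $E$ of compatible size. Then, with $Q=2^w$,*
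$$
\mathbb E\sup_t\big|\Pr(Y\le t\mid T)-\Pr(Y\le t)\big|\le2Q^{-1/3}.
$$

*Proof.* Let $\Phi$ be the distribution function of $Y$. With $\xi$ independent and uniform on $[0,1]$, put $Y_0=\Phi(Y^-)+\xi(\Phi(Y)-\Phi(Y^-))$. Then $Y_0$ is uniform on $[0,1]$, it has the same invariance as $Y$, and $\{Y\le t\}=\{Y_0\le\Phi(t)\}$ almost surely. It suffices to bound $\mathbb E\sup_v|\Delta(v)|$, where $\Delta(v)=\Pr(Y_0\le v\mid T)-v$ for $v\in[0,1]$.

Fix $v$ and let $g_B(T)=\Pr(Y_0\le v\mid B,T)$. Expand $g_B$ in the characters $(-1)^{\operatorname{tr}(\Gamma^\top T)}$. The invariance forces $\hat g_B(\Gamma)=0$ unless $\Gamma B^\top=0$. For $\Gamma\ne0$, this event has probability at most $2^{-(w-1)}=2/Q$. Cauchy–Schwarz and Parseval give
$$
\mathbb E\,\Delta(v)^2=\sum_{\Gamma\ne0}\big(\mathbb E_B\,\hat g_B(\Gamma)\big)^2\le\frac2Q\sum_{\Gamma\neq0}\mathbb E_B\,\hat g_B(\Gamma)^2\le\frac2Q.
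$$

If $\Delta(v_0)=\delta>0$, monotonicity of a distribution function gives $\Delta(v)\ge\delta-(v-v_0)$ on $[v_0,v_0+\delta]\subseteq[0,1]$. A negative value is treated in the same way on its left. Hence $\sup|\Delta|^3\le3\int_0^1\Delta^2$. By Jensen's inequality, $\mathbb E\sup|\Delta|\le(6/Q)^{1/3}\le2Q^{-1/3}$. ∎

### B.2. Valid Draws

Call a draw from Section 3.3 *valid* if all cells are nonempty, the $2JN$ leaf points are distinct, and the target gives each point the label of its client.

The stacked linear parts on the path of a leaf $u$ form a uniform $sw\times n$ matrix. It has full row rank except with probability $2^{sw-n}=1/Q$, and full rank makes the cell nonempty.

For each other leaf $u'$, in any tree, take the first map on its path that is not on the path of $u$. Here copies of a map count as the same map. Each map obtained is a root or is a child of a node whose entire path is shared with $u$. Such nodes form a single path in each of at most two trees. So at most $2J+2sb\le3sb$ maps arise. Each is independent of the point of $u$, and vanishes there with probability $1/Q$.

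If none of these exceptional events occurs for any leaf, all points are distinct. Moreover, no lower point is a zero of an upper root, while every upper point is a zero of its own root. Thus
$$
\Pr(\text{invalid})\le2JN(1+3sb)/Q.\tag{8}
$$
Our random instance is a draw conditioned on validity.

### B.3. The Generator

For part (a), all background clients have the point mass at $\circ$, and $q$ is uniform on $\mathcal X$.

For part (b), let $L=K-2J$, and let $\gamma\in(0,1/(2JN))$ solve
$$
1+\frac1{N\gamma}=\Big(1+\frac1{1-2JN\gamma}\Big)^L.\tag{9}
$$
On this interval, the left side decreases from infinity and the right side increases to infinity, so there is a unique solution. The right side is at least $2^L$, which gives $N\gamma\le2^{1-L}$. Since $L\ge n+\log K+4$, we have $2^n\gamma<1$.

Let $q$ give mass $\gamma$ to every point of $\mathbb F_2^n$ and the remaining mass to $\circ$. Give every background client the distribution $q$ conditioned on avoiding the $2JN$ leaf points. Then $p$ has full support. The product (3), evaluated at $q$, equals the left side of (9) at leaf points and the right side elsewhere. By Lemma 1, $q=q^*$.

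A background sample differs from $\circ$ with probability at most $2^n\gamma$. As $m\le N/8$, the probability that any background sample does so is at most
$$
Lm2^n\gamma\le L\,2^{n-L-2}\le1/64.\tag{10}
$$
In both parts, $q$ is the same for every valid draw.

### B.4. The Error at a Conflict

Generate the test point $x$ by choosing a uniform client and sampling from it. With probability $J^2/(Kb)$, this selects a leaf $u$ of an upper client in one of the first $J$ subtrees. Call this event a *conflict*. It singles out two *distinguished* clients: that upper client, and the lower client whose maps the subtree carries. One has each label, and the pair is uniform and independent of $\sigma$.

We show that the error conditional on a conflict exceeds $1/3$. We first modify the experiment in five steps, recording the total variation cost of each.

1. Replace all background samples by $(\circ,+1)$. By (10), this costs at most $1/64$.
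2. Remove the conditioning on validity. Active clients keep their assigned labels, and predicting $-\sigma$ counts as an error. The cost is bounded by (8).
3. Draw $x$ first, uniformly from $\mathbb F_2^n$. Draw the maps on the path of $u$ uniformly subject to vanishing at $x$, and make $x$ the point of $u$. Given linear parts of full row rank, this is the original joint law. The cost is at most $1/Q$.
4. Condition every other map on being nonzero at $x$. There are at most $4JN$ maps, so the cost is at most $4JN/Q$.
5. In the tree of the distinguished upper client only, replace the map at $u$ by a fresh uniform map that is nonzero at $x$, and redraw the point of $u$. The test point remains $x$. The samples change only if this client draws $u$, so the cost is at most $m/N\le1/8$.

By (4), steps 2–4 together cost at most $8sb^{s+1}/Q\le2^{-18}$.

Now condition on $\sigma$, the distinguished pair, $u$, $x$ and the seed. Let $\mathbf e=(1,0,\dots,0)^\top\in\mathbb F_2^w$. Compose each map that is nonzero at $x$ with an invertible linear transformation that sends its value at $x$ to $\mathbf e$, chosen as a function of that value only. No zero set changes. Each map now has the form
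$$
z\mapsto P(z-x)\qquad\text{or}\qquad z\mapsto P(z-x)+\mathbf e,
$$
and the matrices $P$ of distinct maps are independent and uniform. Call the nodes of the first kind *marked*. Let $Y_k=f_k(x)h_k(x)$ be the vote of client $k$.

**The marginal laws of the votes do not depend on $\sigma$ or $u$.** There are four cases.

- For either distinguished client, the marked nodes form a path of $s-1$ nodes starting at the root. All such paths are equivalent under tree automorphisms, which preserve the law of the sample.
- Any other lower client has no marked nodes.
- Any other upper client has an unmarked root. Add its root map to each marked map in its tree. This preserves every cell, leaves the linear parts in that tree independent and uniform, and removes all marks. Its sample points therefore have the same law as for an unmarked tree.
- Background votes are constants determined by $x$ and the seed.

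The label of a client is determined by its index. Hence the law of $Y_k$ depends only on $k$, $x$, the seed, and whether $k$ is distinguished.

**The votes can be made independent.** Let $T$ stack the linear parts of all lower trees. The votes are conditionally independent given $T$.

For an upper client $k$, let $B$ consist of the last $w-1$ rows of the linear part of its root. It is uniform and independent of $T$. Every zero $z$ of the root satisfies $B(z-x)=0$. Replacing $T$ by $T+EB$ therefore changes none of this client's cells, and Lemma 2 applies to $Y_k$.

Replace the upper votes, one at a time, by independent copies with the same marginal laws. Given $T$ and the other votes, the probability of predicting $-1$ is the average of $\Pr(Y_k<t\mid T)$ and $\Pr(Y_k\le t\mid T)$, where $-t$ is the sum of the other votes. By Lemma 2, each replacement changes the error by at most $2Q^{-1/3}$. Since $Q\ge2^{21}b^3$ and $J\le b$, the total change is at most $1/64$.

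The lower votes come from independent trees, so all votes are now independent. Their sum has the same law for both values of $\sigma$, while the correct label is $\sigma$. The error averaged over $\sigma$ is exactly $1/2$.

In the original experiment, the error conditional on a conflict is therefore at least
$$
\frac12-\frac1{64}-2^{-18}-\frac18-\frac1{64}>\frac13.
$$
The average error over valid draws exceeds $J^2/(3Kb)$, and so does the expected error on at least one of them. ∎

## C. Proof of Theorem 2

We use a standard uniform bound. For a fixed finite family $\mathcal Z$ of subsets of $\mathcal X$,
$$
\mathbb E\max_{Z\in\mathcal Z}\big(p_k(Z)-2\hat p_k(Z)\big)\le\frac{2\ln|\mathcal Z|}m.\tag{11}
$$
Indeed, for each $Z$,
$$
\mathbb E\,e^{m(p_k(Z)/2-\hat p_k(Z))}=e^{mp_k(Z)/2}\big(1-(1-e^{-1})p_k(Z)\big)^m\le1.
$$
Summing over $\mathcal Z$ and applying Jensen's inequality proves (11).

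**Mistakes belong to the families (6).** Put $W_{k,0}=\mathcal X$, and $W_{k,j}=G_{k,j}\cap\{h_k\ne c\}$ for $j\ge1$. The target lies in $V_k$. Hence each of the $b^j$ disjoint pieces removed by trimming has $q$-mass at least $q(W_{k,j})$, and
$$
q(W_{k,j})\le b^{-j}q(A_{k,j})\le b^{1-j}\mu_{j-1}=\mu_j.
$$
Thus $W_{k,j}\in\mathcal F_j$ for all $k$ and $j$.

**A client outranks these sets on most of its sample.** For any $F_j\in\mathcal F_j$, $0\le j<R$, consider
$$
Z=\bigcup_{j=0}^{R-1}\big(F_j\cap\{\ell_k\le j\}\big).\tag{12}
$$
Let $U_j=A_{k,j}\cup\dots\cup A_{k,R}$ and $U_{R+1}=\emptyset$. Trimming removes no point of $S_k$. So a sample point has $\ell_k\le j$ exactly when it lies outside $U_{j+1}$.

The set $F_j$ was available in each of the $b$ covering steps at level $j+1$. Each of those steps therefore covered new empirical mass at least $\hat p_k(F_j\setminus U_{j+1})$. It follows that
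$$
\hat p_k(Z)\le\frac1b\sum_{j=0}^{R-1}\hat p_k(U_{j+1}\setminus U_{j+2})\le\frac1b.\tag{13}
$$

**The bound generalizes.** By (6), the sizes of $\mathcal F_j$ and $\mathcal G_j$ are at most $|\mathcal D|^{t_j}$, where $t_0=0$ and $t_j=bt_{j-1}+b^j+1$. Induction gives $t_j\le2jb^j$, so $\sum_{j\le R}t_j\le4Rb^R$.

A set (12) is determined by one member of each of $\mathcal F_0,\dots,\mathcal F_{R-1}$ and $\mathcal G_1,\dots,\mathcal G_R$. Since $|\mathcal D|\le|\mathcal H|^2$, all such sets lie in a sample-independent family $\mathcal Z$ with
$$
\ln|\mathcal Z|\le16Rb^R\ln|\mathcal H|.
$$
Let $Z_{k,i}$ be the set (12) with $F_j=W_{i,j}$. By (11), (13) and the assumption on $m$,
$$
\mathbb E\,p_k(Z_{k,i})\le3/b.\tag{14}
$$

**The ensemble is correct elsewhere.** Fix $k$, and suppose that $x\notin Z_{k,i}\cup W_{i,R}$ for every $i$. If client $i$ is wrong at $x$ and $j=\ell_i(x)$, then $x\in W_{i,j}$. This forces $j<R$, and then $\ell_k(x)>j$ by (12). In particular, client $k$ is correct at $x$. The wrong clients have total score at most $Kf_k(x)/b<f_k(x)$, so the ensemble is correct as well.

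The choice of $R$ gives $R(R-1)/2\ge1+\log C/\log b$, and hence $p(W_{i,R})\le C\mu_R\le1/b$. With (14), the expected error is at most
$$
\frac1K\sum_{k,i}\mathbb E\,p_k(Z_{k,i})+\sum_i\mathbb E\,p(W_{i,R})\le\frac{4K}b\le\varepsilon.
$$
Finally, $R+1\le\sqrt{2\log C/\log b}+4$ gives (7). ∎

## D. Proof of Theorem 3

**Upper bounds.** In Theorem 2, $\log b=\beta+O(1)$. For $C\ge4$, inequality (7) gives
$$
\log M(K,C,\varepsilon)\le\sqrt{2(\beta+O(1))\log C}+O(\beta+\log\log C).
$$
This proves the upper bound in (b). Taking $C=2^K$ and using Lemma 1 proves the upper bound in (a).

**Choice of depth.** Suppose that $b\ge2$ and $J\le\min(b,K/2)$ satisfy $J^2/(3Kb)\ge\varepsilon$, and that the relevant part of Theorem 1 applies whenever $n\le n_0$. Put $y=\sqrt{n_0\log b}$, and let $s$ be the largest integer with
$$
(s+1)\log b\le y-\log y-22.
$$
In both applications below, $n_0/\log b$ is large enough that $s\ge2$ and $b^{s-1}\ge8$. Since $s\le y$, (4) gives $w\le y$ and $n\le y^2/\log b=n_0$.

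By Theorem 1, the overhead is at least $\lfloor b^{s-1}/8\rfloor/\log|\mathcal H|$. By (5) and the maximality of $s$, its logarithm is at least
$$
\sqrt{n_0\log b}-O(\log b+\log n_0).\tag{15}
$$

**Lower bound in (a).** Take
$$
J=\Big\lceil K\max\Big(3\varepsilon,\frac1{\log K}\Big)\Big\rceil,\qquad b=\Big\lfloor\frac{J^2}{3K\varepsilon}\Big\rfloor,\qquad n_0=K-2J-\log K-4.
$$
For large $K$ we have $2\le J\le\min(b,K/2)$. Also $\log b=\beta-O(\log\log K)$ and $n_0\ge(1-6\varepsilon-o(1))K$. The remainder in (15) is $O(\beta)=o(\sqrt{K\beta})$, so Theorem 1(b) gives the claim. For these parameters, (5) also gives $\log|\mathcal H|\le K^3$, as stated in the introduction.

**Lower bound in (b).** Take
$$
J=\lfloor K/2\rfloor,\qquad b=\lfloor K/(27\varepsilon)\rfloor,\qquad n_0=\log C-1.
$$
Then $J\ge K/3$, $b\ge K$ and $J^2/(3Kb)\ge\varepsilon$. Moreover,
$$
\beta\ge\log b\ge\max(1,\beta-6)\ge\beta/7.
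$$
If $\log C\ge A\beta$ for a sufficiently large absolute constant $A$, the remainder in (15) is at most half of the main term. Theorem 1(a) then gives $\log M(K,C,\varepsilon)=\Omega(\sqrt{\beta\log C})$. ∎
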